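\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\title[Optimal consensus control on the sphere]{Optimal consensus control on the sphere:\\ existence for large data and sharp rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\bbs}{\mathbb S^{d-1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}


\begin{abstract}
We study the optimal consensus control problem of Huang and Park for the swarm sphere model with zero natural frequencies and unconstrained controls. For the second order model with positive friction, optimal controls were known to exist under a smallness condition. We prove existence for all initial data and all horizons, including the infinite one. We then give sharp upper and lower exponential bounds, with explicit rates, for the diameter of every optimal trajectory. The constants depend on the model parameters and on a bound for the initial speeds, but not on the initial positions, the number of particles, the dimension or the horizon. The optimal control is unique for almost every datum and for all data of small diameter in phase space, but not in general. Corresponding results hold for the first order model.
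\end{abstract}

\maketitle

\section{Introduction}
Synchronization of oscillators and alignment of headings in a group of animals or vehicles are often described by particles interacting on a sphere. One wants to know whether the particles gather at a point, and how much a central controller can speed this up. We consider these questions for the swarm sphere model \cite{Lo} with zero natural frequencies. Let $[N]=\{1,\dots,N\}$, $\bar x=\frac1N\sum_jx_j$ and $P_x=\Id-xx^\top/\|x\|^2$. With coupling strength $\kappa$ and controls $u_i$, the first order model is
\begin{equation}\label{first}
\dot x_i=P_{x_i}(\kappa\bar x+u_i),\qquad x_i(0)=x_i^0\in\bbs,\qquad i\in[N].
\end{equation}
The second order model \cite{HK}, with mass $m$ and friction $\gamma$, is
\begin{equation}\label{second}
\begin{cases}
\displaystyle \dot x_i=v_i,\qquad \dot v_i=-\frac{\|v_i\|^2}{\|x_i\|^2}x_i-\frac\gamma m v_i+P_{x_i}\Big(\frac\kappa m\bar x+u_i\Big),\\[2mm]
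x_i(0)=x_i^0\in\bbs,\qquad v_i(0)=v_i^0\in T_{x_i^0}\bbs,\qquad i\in[N].
\end{cases}
\end{equation}
Without control, consensus fails for some data: any configuration at rest with $\bar x=0$ is an equilibrium. Following work on the Cucker--Smale model \cite{BBCK,CFPT}, Huang and Park \cite{HP} proposed to minimize
\begin{equation}\label{cost}
\cJ(\mathbf u)=\int_0^T\frac1N\sum_{i=1}^N\big(\|x_i-\bar x\|^2+\lambda\|u_i\|^2\big)\,\dd t,\qquad u_i\in\cU:=L^2(0,T;\R^d).
\end{equation}
They obtain a solution of \eqref{second} and an optimal control \cite[Theorems 2.1 and 2.2]{HP} provided that
\begin{equation}\label{small}
\frac m\gamma\Big(\max_i\|v_i^0\|+\frac{2\kappa T}m+2MT^{1/2}\Big)\big(e^{\gamma T/m}-1\big)<1,
\end{equation}
where $M$ bounds the $L^2$ norms of the controls. For $\kappa>0$ this forces $T^2<m/(2\kappa)$. They also observe in simulations that the optimal control accelerates consensus.

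We remove \eqref{small} and allow $T=\infty$ (Theorem \ref{thm:exist}). For finite $T$ this only takes a better estimate of the speeds. Our main result, Theorem \ref{thm:main}, determines how fast the minimizers reach consensus. For example, let $\gamma>0$, $a=\gamma/m$, $b=\kappa/m$ and $B=\sqrt{b^2+1/\lambda}$, and suppose that $a^2<2(B+b)$, as in the simulations of \cite{HP}. Then the diameter
\[
\cD(t):=\max_{i,j}\|x_i(t)-x_j(t)\|+\max_{i,j}\|v_i(t)-v_j(t)\|
\]
of every optimal trajectory satisfies, up to time $T$,
\[
C^{-1}e^{-\mu t}\cD(0)\le\cD(t)\le Ce^{-\mu t}\cD(0),\qquad \mu=\tfrac12\sqrt{a^2+2(B-b)},
\]
where $C$ depends only on $a,b,\lambda$ and a bound for the initial speeds. The theorem also gives sharp bounds when $a^2\ge2(B+b)$. Theorem \ref{thm:unique} treats uniqueness, and Theorem \ref{thm:first} treats \eqref{first}.

Upper bounds of this type are called exponential turnpike estimates. The closest ones are due to Herty and Zhou \cite{HZ1,HZ2}, building on \cite{GHS}. They are uniform in $N$ and concern the mean square distance to a prescribed target in Euclidean space. Estimates for large data and a prescribed steady target are proved in \cite{EGPZ}. Linearization of the optimality system at a steady state is the method of \cite{TZ}, and it is extended to mean-field problems, in the $L^2$ and Wasserstein distances, in \cite{BCST}. On the sphere, \cite{JK} proves existence and a mean-field limit for a diffusive first order tracking problem.

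In our problem the consensus point is free, and we estimate the worst particle although \eqref{cost} is an average. Deducing such an estimate from a mean square bound loses a factor $\sqrt N$. The main new step, Proposition \ref{prop:each}, avoids this loss by letting one particle follow another whose cost is small. It makes a linearization in the maximum norm possible after a time that does not depend on $N$.

\section{Swarm sphere models with controls}\label{sec:2}
Throughout, $m,\gamma,\lambda>0$, $\kappa\in\R$, $N,d\ge2$, $T\in(0,\infty]$ and $I_T=[0,T]\cap\R$. For a family $\mathbf f=(f_i)_{i\in[N]}$ we write $\bar f$ for its mean and $\|\mathbf f\|_\infty=\max_i\|f_i\|$. Matrices carry the operator norm.

\subsection{Second order model}\label{sec:2.1}
We keep $a=\gamma/m$ and $b=\kappa/m$, and fix any $R>0$ with $\|\mathbf v^0\|_\infty\le R$. The letters $C$ and $\alpha$ denote positive constants that depend only on $(a,b,\lambda,R)$, and $f\asymp g$ means $C^{-1}g\le f\le Cg$. We set
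\[
y_i=x_i-\bar x,\qquad z_i=v_i-\bar v,\qquad \sigma_i=\|y_i\|^2+\|z_i\|^2,\qquad \ell_i=\|y_i\|^2+\lambda\|u_i\|^2 .
\]
Then $P_{x_i}\bar x=-P_{x_i}y_i$ and $\cD\asymp\|\mathbf y\|_\infty+\|\mathbf z\|_\infty$.

\begin{theorem}\label{thm:wp}
For all initial data and all $\mathbf u\in\cU^N$, system \eqref{second} has a unique locally absolutely continuous solution on $I_T$. It satisfies $\|x_i\|=1$, $\la x_i,v_i\ra=0$ and
\begin{equation}\label{speed}
\|v_i(t)\|\le\|v_i^0\|+\int_0^te^{-a(t-s)}\|P_{x_i}(b\bar x+u_i)\|\,\dd s\le\|v_i^0\|+\frac{|b|}a+\frac{\|u_i\|_{L^2}}{\sqrt{2a}} .
\end{equation}
\end{theorem}
\begin{proof}
Carath\'eodory's theorem gives a unique maximal solution in the open set where all $x_i\neq0$. Along it $\frac{\dd}{\dd t}\la x_i,v_i\ra=-a\la x_i,v_i\ra$, so $\la x_i,v_i\ra=0$ and $\|x_i\|=1$. The quadratic term in \eqref{second} is therefore orthogonal to $v_i$, and
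\begin{equation}\label{energy}
\tfrac12\tfrac{\dd}{\dd t}\|v_i\|^2=-a\|v_i\|^2+\la v_i,P_{x_i}(b\bar x+u_i)\ra .
\end{equation}
This gives the first inequality in \eqref{speed}, and Cauchy--Schwarz gives the second. The solution stays in a compact subset of the open set, so it is global.
\end{proof}

We shall build controls from their trajectories. A \emph{path} is a map $\xi\in H^2_{\rm loc}(I_T;\R^d)$ with values in $\bbs$. For a path, the vector
\[
\cA\xi:=\ddot\xi+\|\dot\xi\|^2\xi+a\dot\xi
\]
is tangent at $\xi$. Hence any paths $\xi_1,\dots,\xi_N$ solve the equations in \eqref{second} with the tangent controls
\begin{equation}\label{inverse}
\Phi_i(\boldsymbol\xi):=\cA\xi_i-b\big(\bar\xi-\la\xi_i,\bar\xi\ra\xi_i\big)=\cA\xi_i+bP_{\xi_i}(\xi_i-\bar\xi).
\end{equation}

\begin{lemma}\label{lem:merge}
Let $c$ be a path with $\|\dot c\|\le L$, let $(x,v)\in T\bbs$ with $\|v\|\le L$, and put $\delta=\|x-c(0)\|+\|v-\dot c(0)\|$. There is a path $\xi$ with $\xi(0)=x$, $\dot\xi(0)=v$ and, almost everywhere,
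\[
\|\xi-c\|\le C_L\delta\,\mathbf 1_{[0,1]},\qquad \|\cA\xi-\cA c\|\le C_L\delta\,(1+\|\cA c\|)\,\mathbf 1_{[0,1]} .
\]
Here $C_L$ depends only on $a$ and $L$. In particular $\|\cA\xi\|_{L^2}\le C_L(\delta+\|\cA c\|_{L^2})$.
\end{lemma}
\begin{proof}
Write $x=\cos\theta\,c(0)+\sin\theta\,e$ with $\theta\in[0,\pi]$ and a unit vector $e\perp c(0)$. The skew matrix $G_0=\theta(e\,c(0)^\top-c(0)e^\top)$ satisfies $e^{G_0}c(0)=x$ and $\|G_0\|=\theta\le\pi\delta/2$. The vector $h=v-e^{G_0}\dot c(0)$ is orthogonal to $x$, and $\|h\|\le\delta+L\theta$. The skew matrix $G_1=hx^\top-xh^\top$ satisfies $G_1x=h$ and $\|G_1\|=\|h\|$.

Fix smooth functions $\chi_0,\chi_1$ that vanish on $[1,\infty)$, with $\chi_0(0)=\dot\chi_1(0)=1$ and $\dot\chi_0(0)=\chi_1(0)=0$. Put
\[
\xi=\Theta c,\qquad \Theta(t)=e^{\chi_1(t)G_1}e^{\chi_0(t)G_0}.
\]
Since $\Theta$ is orthogonal, $\xi$ is a path. It has the required initial values and equals $c$ for $t\ge1$. As $\delta\le2+2L$, we have $\|\Theta-\Id\|+\|\dot\Theta\|+\|\ddot\Theta\|\le C_L\delta$. Therefore
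\[
\|\xi-c\|+\|\dot\xi-\dot c\|\le C_L\delta,\qquad \|\ddot\xi-\ddot c\|\le C_L\delta(1+\|\ddot c\|).
\]
The claims follow because $\|\ddot c\|\le\|\cA c\|+L^2+aL$.
\end{proof}

\begin{theorem}\label{thm:exist}
For all initial data and all $T\in(0,\infty]$, problem \eqref{second}--\eqref{cost} has an optimal control, and
\begin{equation}\label{cheap}
\min_{\cU^N}\cJ\le C\bar\sigma(0).
\end{equation}
\end{theorem}
\begin{proof}
Choose $k$ with $\sigma_k(0)\le\bar\sigma(0)$. Let $c$ start from $(x_k^0,v_k^0)$ and move along a great circle with speed $e^{-at}\|v_k^0\|$, so that $\cA c=0$. Lemma \ref{lem:merge} gives paths $\xi_i$ starting from $(x_i^0,v_i^0)$, with $\delta_i^2\le4(\sigma_i(0)+\sigma_k(0))$. Since $\sum_i\|\xi_i-\bar\xi\|^2\le\sum_i\|\xi_i-c\|^2$, the controls \eqref{inverse} cost at most $C\bar\sigma(0)$.

The rest is the direct method, as in \cite{HP}. A minimizing sequence $\mathbf u^n$ is bounded in $\cU^N$. By Theorem \ref{thm:wp}, $\mathbf v^n$ is uniformly bounded, and so $\dot{\mathbf v}^n$ is bounded in $L^2$ on bounded intervals. Along a subsequence, $\mathbf u^n\rightharpoonup\mathbf u$ in $\cU^N$ and $(\mathbf x^n,\mathbf v^n)\to(\mathbf x,\mathbf v)$ locally uniformly. Then $P_{x_i^n}u_i^n\rightharpoonup P_{x_i}u_i$ in $L^2$ on bounded intervals, so the limit solves the integral form of \eqref{second}. Fatou's lemma and weak lower semicontinuity of the norm give $\cJ(\mathbf u)\le\liminf_n\cJ(\mathbf u^n)$.
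\end{proof}

From now on $(\mathbf x,\mathbf v,\mathbf u)$ is any optimal solution. Replacing $u_i$ by $P_{x_i}u_i$ leaves the trajectory unchanged, so $u_i$ is tangent and $u_i=\Phi_i(\mathbf x)$. The restriction of $\mathbf u$ to $(s,T)$ is optimal for the datum $(\mathbf x(s),\mathbf v(s))$, since otherwise we could improve $\mathbf u$ after time $s$. We now show that \eqref{cheap} has a counterpart for each particle.

\begin{proposition}\label{prop:each}
Let $J_i(s)=\int_s^T\ell_i\,\dd t$. For all $i\in[N]$ and $s\in I_T$,
\[
\|v_i(s)\|\le C,\qquad J_i(s)\le C\big(\sigma_i(s)+\bar\sigma(s)\big).
\]
\end{proposition}
\begin{proof}
We first bound $J_i(0)$. By \eqref{cheap} there is an index $k$ with
\[
J_k(0)+\sigma_k(0)\le\bar J(0)+\bar\sigma(0)\le C\bar\sigma(0)\le C .
\]
Then $\|v_k\|\le C$ by \eqref{speed}, and $\|\cA x_k\|_{L^2}^2\le CJ_k(0)$ by \eqref{inverse}. Apply Lemma \ref{lem:merge} with $c=x_k$ and $(x,v)=(x_i^0,v_i^0)$. Since $\|\xi-\bar x\|\le\|\xi-x_k\|+\|y_k\|$, the resulting path satisfies
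\begin{equation}\label{follow}
\int_0^T\big(\|\xi-\bar x\|^2+\|\cA\xi\|^2\big)\,\dd t\le C\big(\sigma_i(0)+\bar\sigma(0)\big).
\end{equation}

Replace $x_i$ by $\xi$, keep all the other paths, and mark the new quantities with a hat. The mean becomes $\bar x+h/N$, where $h=\xi-x_i=(\xi-\bar x)-y_i$. By \eqref{inverse} the new controls are
\[
\hat u_i=\cA\xi+bP_\xi\Big(\xi-\bar x-\frac hN\Big),\qquad \hat u_j=u_j-\frac bNP_{x_j}h\quad(j\ne i),
\]
and they belong to $\cU$. From $\|y_i\|^2\le N\bar\ell$ we get $\|h\|^2/N\le2\|\xi-\bar x\|^2+2\bar\ell$. Hence
\[
\lambda\|\hat u_i\|^2\le C\big(\|\cA\xi\|^2+\|\xi-\bar x\|^2+\bar\ell\big).
\]
By the Cauchy--Schwarz and Young inequalities,
\[
\lambda\sum_{j\ne i}\big(\|\hat u_j\|^2-\|u_j\|^2\big)\le C\|h\|\,\bar\ell^{\,1/2}+C\frac{\|h\|^2}N\le\frac12\|y_i\|^2+C\big(\|\xi-\bar x\|^2+\bar\ell\big).
\]
The mean minimizes the sum of squared distances, so $\sum_j\|\hat y_j\|^2\le\|\xi-\bar x\|^2+\sum_{j\ne i}\|y_j\|^2$. Adding these three estimates and using optimality, we find
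\[
0\le N\big(\cJ(\hat{\mathbf u})-\cJ(\mathbf u)\big)\le-\frac12J_i(0)+C\int_0^T\big(\|\xi-\bar x\|^2+\|\cA\xi\|^2+\bar\ell\big)\,\dd t .
\]
Now \eqref{follow} and \eqref{cheap} give the bound for $J_i(0)$.

In particular $\|u_i\|_{L^2}\le C$ for all $i$. By \eqref{speed}, all speeds stay below some $R'=R'(a,b,\lambda,R)$. The bound for $J_i(s)$ follows by applying the first part on $(s,T)$ with $R'$ in place of $R$.
\end{proof}

Next we derive the first order optimality condition. We write it in terms of the control rather than the adjoint variables of \cite{HP}, and we include $T=\infty$. The computation follows the classical one for Riemannian cubics \cite{NHP}. For a tangent field $\eta$ along $x_i$, let
\[
\nabla\eta:=P_{x_i}\dot\eta=\dot\eta+\la\eta,v_i\ra x_i .
\]

\begin{proposition}\label{prop:EL}
Every optimal solution is smooth. With $w_i=\nabla u_i$ it satisfies
\begin{equation}\label{EL}
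\nabla w_i-aw_i=f_i:=-\|v_i\|^2u_i+\la u_i,v_i\ra v_i-b\la x_i,\bar x\ra u_i+P_{x_i}\Big(b\bar u-\frac{y_i}\lambda\Big),
\end{equation}
and $u_i(T)=w_i(T)=0$ if $T<\infty$. Moreover,
\begin{equation}\label{ubound}
\|\mathbf u(t)\|_\infty+\|\mathbf w(t)\|_\infty\le C\cD(t),\qquad t\in I_T .
\end{equation}
\end{proposition}
\begin{proof}
Let $\eta_i$ be $H^2$ tangent fields along $x_i$ with bounded support. Consider the paths $x_i^\varepsilon=(x_i+\varepsilon\eta_i)/\|x_i+\varepsilon\eta_i\|$ with controls $\Phi_i(\mathbf x^\varepsilon)$. Since $P_{x_i}\ddot\eta_i=\nabla^2\eta_i-\la\eta_i,v_i\ra v_i$, the tangential part of the derivative of $\Phi_i(\mathbf x^\varepsilon)$ at $\varepsilon=0$ is
\[
\Lambda_i\boldsymbol\eta=\nabla^2\eta_i+a\nabla\eta_i+\|v_i\|^2\eta_i-\la\eta_i,v_i\ra v_i+b\la x_i,\bar x\ra\eta_i-bP_{x_i}\bar\eta .
\]
As $\bar y=0$, the derivative of the cost is
\begin{equation}\label{var}
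\cJ'[\boldsymbol\eta]=\frac2N\sum_i\int_0^T\big(\la y_i,\eta_i\ra+\lambda\la u_i,\Lambda_i\boldsymbol\eta\ra\big)\dd t
=\frac{2\lambda}N\sum_i\int_0^T\big(\la u_i,\nabla^2\eta_i+a\nabla\eta_i\ra-\la f_i,\eta_i\ra\big)\dd t .
\end{equation}
It vanishes if $\eta_i(0)=\nabla\eta_i(0)=0$ for all $i$.

Solving $\dot e=-\la e,v_i\ra x_i$ from an orthonormal basis of $T_{x_i^0}\bbs$ gives an orthonormal tangent frame of class $H^2_{\rm loc}$. In this frame $\nabla$ is the ordinary derivative of the coordinates. The coordinates of $u_i$ thus solve $u''-au'=f$ in distributions, with $f\in L^2$. So they lie in $H^2_{\rm loc}(I_T)$, and \eqref{EL} holds. Now $(\mathbf x,\mathbf v,\mathbf u,\mathbf w)$ solves an ordinary differential equation with polynomial right-hand side, and is therefore smooth.

Integrate \eqref{var} by parts. If $T<\infty$, then $\eta_i(T)$ and $\nabla\eta_i(T)$ are arbitrary, which gives the terminal conditions. For general $\boldsymbol\eta$ there remains
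\begin{equation}\label{bdry}
\cJ'[\boldsymbol\eta]=\frac{2\lambda}N\sum_i\big(\la w_i(0)-au_i(0),\eta_i(0)\ra-\la u_i(0),\nabla\eta_i(0)\ra\big).
\end{equation}

By Proposition \ref{prop:each}, $\|u_i\|_{L^2(t,T)}+\|f_i\|_{L^2(t,T)}\le C\cD(t)$. In the frame coordinates,
\[
w_i(t)=-\int_t^Te^{-a(s-t)}f_i(s)\,\dd s .
\]
This also holds for $T=\infty$: the integral is bounded, and an additional term $e^{at}\zeta$ with $\zeta\ne0$ would contradict $u_i\in L^2$. The Cauchy--Schwarz and Young convolution inequalities give $\|w_i(t)\|+\|w_i\|_{L^2(t,T)}\le C\cD(t)$. Finally, either $u_i(T)=0$, or $T=\infty$ and $\liminf_{s\to\infty}\|u_i(s)\|=0$. In both cases $\|u_i(t)\|^2\le2\int_t^T\|u_i\|\|w_i\|\,\dd s\le C\cD(t)^2$.
\end{proof}

We can now state the main result. Define
\begin{equation}\label{rates}
B=\sqrt{b^2+\frac1\lambda},\qquad A=\sqrt{a^2+2(B-b)},\qquad \mu_\pm=\frac12\operatorname{Re}\Big(A\pm\sqrt{A^2-4B}\Big).
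\end{equation}
Put $\nu=1$ if $A^2=4B$, and $\nu=0$ otherwise. We have $0<\mu_-\le\mu_+$. Since $A^2-4B=a^2-2(B+b)$, both rates equal $A/2$ when $a^2\le2(B+b)$.

\begin{theorem}\label{thm:main}
Let $T\in(0,\infty]$ and $\|\mathbf v^0\|_\infty\le R$. There are $C,\alpha>0$, depending only on $(a,b,\lambda,R)$, such that every optimal solution of \eqref{second}--\eqref{cost} satisfies $\|\mathbf v(t)\|_\infty\le Ce^{-\alpha t}$ and
\begin{equation}\label{main}
C^{-1}(1+t)^{-\nu}e^{-\mu_+t}\,\cD(0)\le\cD(t)\le C(1+t)^\nu e^{-\mu_-t}\,\cD(0),\qquad t\in I_T .
\end{equation}
If $T=\infty$, the following also hold.
\begin{enumerate}[\rm(i)]
\item The particles converge to a common point, and for all $i\in[N]$ and $t\ge0$,
\begin{equation}\label{feedback}
\big\|u_i-(B-b)(\bar x-x_i)-(A-a)(\bar v-v_i)\big\|\le Ce^{-\alpha t}\cD(t).
\end{equation}
\item Both bounds in \eqref{main} are sharp. For all $N,d\ge2$ and $t\ge0$,
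\[
\sup\frac{\cD(t)}{\cD(0)}\asymp(1+t)^\nu e^{-\mu_-t},\qquad \inf\frac{\cD(t)}{\cD(0)}\asymp(1+t)^{-\nu}e^{-\mu_+t},
\]
where both extrema are over the optimal solutions with $\|\mathbf v^0\|_\infty\le R$ and $\cD(0)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: decay at some rate.} We apply the tail integral argument of \cite{HZ1,HZ2} to each particle separately. Let $F_i=\|y_i\|^2+\|v_i\|^2$ and $E_i=F_i+\bar F$. Then $\bar E\le2E_i$ and $\sigma_i+\bar\sigma\le3E_i$. Proposition \ref{prop:each} gives $J_i+\bar J\le CE_i$. By \eqref{energy},
\begin{equation}\label{kin}
\tfrac{\dd}{\dd t}\|v_i\|^2+a\|v_i\|^2\le C\ell_i .
\end{equation}
Integrating, we get $\int_s^TF_i\,\dd t\le CE_i(s)$. Adding the mean of these inequalities gives
\[
\Gamma_i(s):=\int_s^TE_i\,\dd t\le CE_i(s)=-C\dot\Gamma_i(s).
\]
Thus $\Gamma_i(s)\le Ce^{-2\alpha s}$ for some $\alpha>0$.

By \eqref{kin} and $\dot y_i=z_i$ we also have $\dot E_i\le C(E_i+\ell_i+\bar\ell)$. So for $s\le t$,
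\[
E_i(t)\le E_i(s)+C\big(\Gamma_i(s)+J_i(s)+\bar J(s)\big)\le CE_i(s).
\]
For $t\ge1$, integration over $s\in[t-1,t]$ gives $E_i(t)\le C\Gamma_i(t-1)$. Hence
\begin{equation}\label{rough}
\|\mathbf y(t)\|_\infty+\|\mathbf v(t)\|_\infty\le Ce^{-\alpha t},\qquad t\in I_T .
\end{equation}

\emph{Step 2: linearization in the maximum norm.} Let $\mathbb X$ be the space of all $Z=(\mathbf y,\mathbf z,\mathbf u,\mathbf w)\in(\R^d)^{4N}$ with $\bar y=\bar z=0$, normed by the sum of the four maximum norms. Along the optimal solution $\|Z\|\asymp\cD$, by \eqref{ubound}. Equations \eqref{second} and \eqref{EL} read $\dot Z=\cL Z+r$, where
\[
(\cL Z)_i=\Big(z_i,\ -by_i-az_i+u_i-\bar u,\ w_i,\ -\frac{y_i}\lambda-b(u_i-\bar u)+aw_i\Big).
\]
With $\beta_i=b\la x_i,y_i\ra-\|v_i\|^2$ and $g_i=\beta_ix_i$, the remainder is
\[
r_i=\Big(0,\ g_i-\bar g,\ -\la u_i,v_i\ra x_i,\ \beta_iu_i+\la u_i,v_i\ra v_i-\la w_i,v_i\ra x_i-\Big\la x_i,b\bar u-\frac{y_i}\lambda\Big\ra x_i\Big).
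\]
The constraints $\|x_j\|=1$ and $\la x_j,u_j\ra=0$ give
\[
\la x_i,y_i\ra=\frac1{2N}\sum_j\|y_i-y_j\|^2,\qquad \la x_i,\bar u\ra=\frac1N\sum_j\la y_i-y_j,u_j\ra .
\]
Also $\big\|\|v_i\|^2x_i-\|v_j\|^2x_j\big\|\le2\|\mathbf v\|_\infty\|z_i-z_j\|+\|\mathbf v\|_\infty^2\|y_i-y_j\|$. With \eqref{rough} we conclude that
\begin{equation}\label{rem}
\|r\|\le C\big(\|\mathbf y\|_\infty+\|\mathbf v\|_\infty\big)\|Z\|\le Ce^{-\alpha t}\|Z\| .
\end{equation}

Write $Z_i=Z_i^\circ+(0,0,\bar u,\bar w)$. The operator $\cL$ preserves this decomposition. On the second part it acts by $(\bar u,\bar w)\mapsto(\bar w,a\bar w)$, with eigenvalues $0$ and $a$. On the four components of each $Z_i^\circ$ it acts by the matrix
\[
K=\begin{pmatrix}0&1&0&0\\-b&-a&1&0\\0&0&0&1\\-1/\lambda&0&-b&a\end{pmatrix},
\]
whose characteristic polynomial is
\[
(s^2+as+b)(s^2-as+b)+\frac1\lambda=(s^2+As+B)(s^2-As+B).
\]
Let $\Pi$ be the projection of $\R^4$ onto $\ker(K^2+AK+B)$ along $\ker(K^2-AK+B)$. Put $S_i=\Pi Z_i^\circ$ and $Q=Z-S$. The maps $Z\mapsto S$ and $Z\mapsto Q$ commute with $\cL$. They involve only averaging and fixed $4\times4$ matrices, so their norms are at most $C$, whatever $N$ and $d$ are. For the same reason, and by the location of the eigenvalues,
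\begin{equation}\label{dich}
\|e^{t\cL}S\|\le C\|S\|,\qquad\|e^{-t\cL}Q\|\le C\|Q\|,\qquad t\ge0 .
\end{equation}

\emph{Step 3: the stable part dominates.} The projection $\Pi$ is injective on $\R^2\times\{0\}$. Indeed, for $\zeta=(y,z,0,0)$ the last two entries of $(K^2-AK+B)\zeta$ are $-y/\lambda$ and $((A-a)y-z)/\lambda$, and they both vanish only if $\zeta=0$. So a fixed matrix inverts $\Pi$ on this plane. If $T<\infty$, the terminal conditions therefore give $\|Q(T)\|\le C\|S(T)\|$. If $T=\infty$, then $Q(\tau)\to0$ as $\tau\to\infty$, by \eqref{rough} and \eqref{ubound}.

Let $Z^*(t)=\sup\{\|Z(s)\|:s\in I_T,\ s\ge t\}$, which is finite. For $t\le s\le\tau$ in $I_T$, Duhamel's formula with \eqref{rem} and \eqref{dich} yields
\begin{equation}\label{duh}
\|S(s)\|\le C\|S(t)\|+Ce^{-\alpha t}Z^*(t),\qquad \|Q(s)\|\le C\|Q(\tau)\|+Ce^{-\alpha t}Z^*(t).
\end{equation}
Letting $\tau\to T$, we get $Z^*(t)\le C\|S(t)\|+Ce^{-\alpha t}Z^*(t)$. Hence there is $t_0=t_0(a,b,\lambda,R)$ such that
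\begin{equation}\label{dom}
Z^*(t)\asymp\|S(t)\|\asymp\cD(t),\qquad\|\dot S-\cL S\|\le Ce^{-\alpha t}\|S\|\qquad(t\in I_T,\ t\ge t_0).
\end{equation}

\emph{Step 4: the exact rates.} Since $\|\dot Z\|\le C\|Z\|$, we have $\cD(t)\asymp\cD(0)$ for $t\le\min\{t_0,T\}$. This proves \eqref{main} for these times. For $t\ge t_0$ we use the classical argument for integrable perturbations of a linear system \cite{Co}.

Suppose $A^2\ne4B$, and let $s_1,s_2$ be the roots of $s^2+As+B$. After complexification, $S=S^{(1)}+S^{(2)}$ with $\cL S^{(k)}=s_kS^{(k)}$, and $n:=\|S^{(1)}\|+\|S^{(2)}\|\asymp\|S\|$. By \eqref{dom}, $\|\dot S^{(k)}-s_kS^{(k)}\|\le Ce^{-\alpha t}n$. So, almost everywhere,
\[
-(\mu_++Ce^{-\alpha t})\,n\le\dot n\le-(\mu_--Ce^{-\alpha t})\,n .
\]
Integration from $t_0$ gives \eqref{main}.

Suppose $A^2=4B$. On the range of $Z\mapsto S$ we have $\|e^{\pm t\cL}\|\le C(1+t)e^{\mp At/2}$ for $t\ge0$. So $W=e^{-t\cL}S$ satisfies $\|\dot W\|\le C(1+t)^2e^{-\alpha t}\|W\|$. Thus $\|W(t)\|\asymp\|W(t_0)\|\asymp\cD(0)$, and the same two operator bounds give \eqref{main}.

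\emph{Step 5: proof of (i).} Convergence to a common point follows from \eqref{rough}. The vector in \eqref{feedback} is $u_i+(B-b)y_i+(A-a)z_i$. This is the first entry of $(K^2+AK+B)Z_i=(K^2+AK+B)Q_i$. For $t\ge t_0$ we have $\|Q(t)\|\le Ce^{-\alpha t}\cD(t)$, by \eqref{duh} with $\tau\to\infty$ and \eqref{dom}. For $t\le t_0$, \eqref{feedback} follows from \eqref{ubound}.

\emph{Step 6: proof of (ii).} Let $\phi$ solve $\ddot\phi+A\dot\phi+B\phi=0$ with $|\phi(0)|+|\dot\phi(0)|=1$, and let $e_1,e_2$ be orthonormal vectors. Place particles $2,\dots,N$ at rest at $e_1$. Give particle $1$ the initial position and velocity of the curve $\cos(\varepsilon\phi)e_1+\sin(\varepsilon\phi)e_2$, with $\varepsilon>0$ small, and take any optimal solution.

By \eqref{main} and \eqref{ubound}, $\|Z^\varepsilon(t)\|\le C\varepsilon(1+t)^\nu e^{-\mu_-t}$. The first inequality in \eqref{speed} then gives $\|\mathbf v^\varepsilon\|_\infty\le C\varepsilon$, so $\|r^\varepsilon\|\le C\varepsilon^2$ by \eqref{rem}. Along a sequence $\varepsilon\to0$, $Z^\varepsilon/\varepsilon$ converges locally uniformly to a solution of $\dot Z=\cL Z$ that tends to $0$. Its part $Q$ vanishes by \eqref{dich}. Hence its components satisfy $\ddot y_i+A\dot y_i+By_i=0$, and the initial values show that $y_1-y_j=\phi e_2$ for $j\ge2$. Consequently
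\[
\cD^\varepsilon(t)/\cD^\varepsilon(0)\to|\phi(t)|+|\dot\phi(t)| .
\]
Let $K_0=\left(\begin{smallmatrix}0&1\\-B&-A\end{smallmatrix}\right)$, which is not diagonalizable when $A^2=4B$. As $\phi$ varies, the largest value of this limit is comparable to $\|e^{tK_0}\|\asymp(1+t)^\nu e^{-\mu_-t}$. The smallest is comparable to $\|e^{-tK_0}\|^{-1}\asymp(1+t)^{-\nu}e^{-\mu_+t}$. Together with \eqref{main}, this proves (ii).
\end{proof}

We turn to uniqueness. Part (i) below uses the standard link between differentiability of the value function and uniqueness of minimizers, see \cite{CS}.

\begin{theorem}\label{thm:unique}
Consider problem \eqref{second}--\eqref{cost}.
\begin{enumerate}[\rm(i)]
\item For each $T\in(0,\infty]$, the optimal control is unique for almost every datum in $(T\bbs)^N$.
\item There is $\varepsilon_0=\varepsilon_0(a,b,\lambda,R)>0$ such that it is unique, for all $N$, $d$ and $T$, whenever $\|\mathbf v^0\|_\infty\le R$ and $\cD(0)\le\varepsilon_0$.
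\item There is a finite $T_0=T_0(a,b,\lambda)$ such that it is not unique if $T\ge T_0$, $\mathbf v^0=0$ and $-x_1^0=x_2^0=\dots=x_N^0$.
\end{enumerate}
\end{theorem}
The datum in (iii) has $\bar\sigma(0)<4/N$. So the diameter in (ii) cannot be replaced by the variance.

\begin{proof}
(i) Let $V(X)$ be the minimal cost for the datum $X$. Take two data $X,X'$ with speeds at most $R$, and an optimal solution for $X$. By Proposition \ref{prop:each}, \eqref{inverse} and \eqref{ubound}, $v_i$ and $\cA x_i$ are bounded by $C$. Lemma \ref{lem:merge} with $c=x_i$ gives paths starting from $X'$. These paths and their controls differ from $x_i$ and $u_i$ by at most $C\|X-X'\|\mathbf 1_{[0,1]}$. Thus $V(X')\le V(X)+C\|X-X'\|$. As $R$ is arbitrary, $V$ is locally Lipschitz, and it is differentiable almost everywhere by Rademacher's theorem.

Let $V$ be differentiable at $X$, and take any optimal solution. Let $X^\varepsilon$ be the initial datum of the paths $\mathbf x^\varepsilon$ in the proof of Proposition \ref{prop:EL}. Their cost is at least $V(X^\varepsilon)$, with equality at $\varepsilon=0$. So \eqref{bdry} equals $\frac{\dd}{\dd\varepsilon}V(X^\varepsilon)|_{\varepsilon=0}$. This derivative depends only on $X$ and on the arbitrary tangent vectors $\eta_i(0)$, $\nabla\eta_i(0)$. Hence all optimal solutions have the same $\mathbf u(0)$ and $\mathbf w(0)$. They solve the same initial value problem for \eqref{second} and \eqref{EL}, so they coincide.

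(ii) Let $\mathbf u$ and $\hat{\mathbf u}$ be optimal. Put $\Delta_i=\hat x_i-x_i$, $q_i=\|\Delta_i\|^2+\|\dot\Delta_i\|^2$ and
\[
\mathcal N=\frac1N\sum_i\int_0^T\big(\|\hat y_i-y_i\|^2+\lambda\|\hat u_i-u_i\|^2\big)\,\dd t<\infty .
\]
Both trajectories solve an equation of the form $\ddot x_i+a\dot x_i=-\|v_i\|^2x_i-bP_{x_i}y_i+u_i$, and both obey \eqref{rough}. Therefore
\[
\|\ddot\Delta_i+a\dot\Delta_i\|\le Ce^{-\alpha t}q_i^{1/2}+|b|\,\|\hat y_i-y_i\|+\|\hat u_i-u_i\| .
\]
The flow of $\ddot\Delta+a\dot\Delta=0$ is bounded for $t\ge0$, and $q_i(0)=0$. Duhamel's formula and Gronwall's lemma give $q_i(t)^{1/2}\le C\int_0^t(\|\hat y_i-y_i\|+\|\hat u_i-u_i\|)\,\dd s$. Hence
\begin{equation}\label{stab}
\bar q(t)\le Ct\,\mathcal N .
\end{equation}

Let $\eta_i=P_{x_i}\Delta_i=\Delta_i+\psi_ix_i$, where $\psi_i=\frac12\|\Delta_i\|^2$. The first expression for $\Phi_i$ in \eqref{inverse} is $\ddot\xi_i$ plus a polynomial in $(\xi_i,\dot\xi_i,\bar\xi)$. So $\hat u_i-u_i$ differs from the derivative of this expression in the direction $\boldsymbol\Delta$ by at most $C(q_i+\bar q)$. Moreover $|\psi_i|+|\dot\psi_i|\le q_i$, $\|\ddot x_i\|\le C$, and
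\[
P_{x_i}\tfrac{\dd^2}{\dd t^2}(\psi_ix_i)=2\dot\psi_iv_i+\psi_iP_{x_i}\ddot x_i .
\]
Replacing $\boldsymbol\Delta$ by $\boldsymbol\eta$ thus changes the tangential part of that derivative by at most $C(q_i+\bar q)$. We obtain
\[
\|\Delta_i-\eta_i\|+\|P_{x_i}(\hat u_i-u_i)-\Lambda_i\boldsymbol\eta\|\le C(q_i+\bar q).
\]
Since $\eta_i(0)=\nabla\eta_i(0)=0$, we have $\cJ'[\boldsymbol\eta]=0$. For $T=\infty$ this follows by cutting off $\boldsymbol\eta$ at large times, because $\boldsymbol\eta$ and its first two derivatives are bounded while $\mathbf y$ and $\mathbf u$ decay exponentially.

Expanding the squares and using \eqref{var}, \eqref{ubound}, \eqref{main} and \eqref{stab}, we find
\begin{align*}
0=\cJ(\hat{\mathbf u})-\cJ(\mathbf u)&=\mathcal N+\frac2N\sum_i\int_0^T\big(\la y_i,\Delta_i\ra+\lambda\la u_i,\hat u_i-u_i\ra\big)\,\dd t\\
&\ge\mathcal N-C\int_0^T\cD(t)\,\bar q(t)\,\dd t\ \ge\ \big(1-C\cD(0)\big)\mathcal N .
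\end{align*}
If $C\cD(0)<1$, then $\mathcal N=0$ and $\hat{\mathbf u}=\mathbf u$.

(iii) Let $e=x_2^0$. The orthogonal map $2ee^\top-\Id$ preserves the datum, the equations and the cost. A unique optimal trajectory would be fixed by it. All its particles would then stay in $\{e,-e\}$, so $\cD\equiv2$. For large $T$ this contradicts \eqref{main} with $R=1$.
\end{proof}

\subsection{First order model}
Let $\tilde\cD=\max_{i,j}\|x_i-x_j\|$ and $\tilde\mu=\sqrt{\kappa^2+1/\lambda}$. In this subsection the constants depend only on $(\kappa,\lambda)$. For $T<\infty$, the existence part of the next theorem is stated in \cite[Theorem 2.4]{HP}.

\begin{theorem}\label{thm:first}
For all initial data and all $T\in(0,\infty]$, the functional \eqref{cost} subject to \eqref{first} has a minimizer. Every minimizer satisfies
\[
C^{-1}e^{-\tilde\mu t}\tilde\cD(0)\le\tilde\cD(t)\le Ce^{-\tilde\mu t}\tilde\cD(0),\qquad \|\mathbf u(t)\|_\infty\le C\tilde\cD(t),\qquad t\in I_T .
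\]
For each $T$, the minimizer is unique for almost every datum, and whenever $\tilde\cD(0)\le\varepsilon_0(\kappa,\lambda)$. It is not unique if $-x_1^0=x_2^0=\dots=x_N^0$ and $T\ge T_0(\kappa,\lambda)$.
\end{theorem}
\begin{proof}
We follow Section \ref{sec:2.1} and give each change. Solutions are global because $\|x_i\|$ is constant. Paths are now of class $H^1_{\rm loc}$, and we put $\cA\xi=\dot\xi$, $b=\kappa$ and $\sigma_i=\|y_i\|^2$. Then \eqref{inverse} remains valid. Lemma \ref{lem:merge} holds with $\xi=e^{\chi_0G_0}c$ and $\delta=\|x-c(0)\|$, with no condition on velocities, since $\|\dot\xi-\dot c\|\le C\delta(1+\|\dot c\|)$. The proof of Theorem \ref{thm:exist} applies with a constant path $c$. The comparison in Proposition \ref{prop:each} is unchanged. We obtain a minimizer, and every minimizer satisfies
\[
J_i(s)\le CE_i(s),\qquad E_i:=\sigma_i+\bar\sigma .
\]

The variation of the control is $\Lambda_i\boldsymbol\eta=\nabla\eta_i+\kappa\la x_i,\bar x\ra\eta_i-\kappa P_{x_i}\bar\eta$. As in Proposition \ref{prop:EL}, this gives
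\begin{equation}\label{EL1}
\nabla u_i=\kappa\la x_i,\bar x\ra u_i+P_{x_i}\Big(\frac{y_i}\lambda-\kappa\bar u\Big),\qquad \cJ'[\boldsymbol\eta]=-\frac{2\lambda}N\sum_i\la u_i(0),\eta_i(0)\ra,
\end{equation}
and $u_i(T)=0$ if $T<\infty$. Hence $\|u_i(t)\|^2\le2\int_t^T\|u_i\|\|\nabla u_i\|\,\dd s\le C\tilde\cD(t)^2$, and so $\|\dot x_i\|\le C\tilde\cD$.

Since $E_i\le\ell_i+\bar\ell$ and $\dot E_i\le C(\ell_i+\bar\ell)$, Step 1 of the proof of Theorem \ref{thm:main} gives $\tilde\cD\le Ce^{-\alpha t}$. The identities for $\la x_i,y_i\ra$ and $\la x_i,\bar u\ra$ in Step 2 show that $Z=(\mathbf y,\mathbf u)$ solves $\dot Z=\cL Z+r$ with
\[
(\cL Z)_i=\Big(-\kappa y_i+u_i-\bar u,\ \frac{y_i}\lambda+\kappa(u_i-\bar u)\Big),\qquad \|r\|\le C\tilde\cD^2\le Ce^{-\alpha t}\|Z\| .
\]
This operator vanishes on $(0,\bar u)$. On families with mean zero it acts by $K=\left(\begin{smallmatrix}-\kappa&1\\1/\lambda&\kappa\end{smallmatrix}\right)$, whose eigenvalues are $\pm\tilde\mu$. So \eqref{dich} holds, with $\Pi$ the spectral projection for $-\tilde\mu$. As $(1,0)$ is not an eigenvector, $\Pi$ is injective on $\R\times\{0\}$. Step 3 then gives $\|S\|\asymp\tilde\cD$ and $\|\dot S+\tilde\mu S\|\le Ce^{-\alpha t}\|S\|$ for $t\ge t_0$. Both bounds follow as in Step 4.

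For uniqueness almost everywhere, use \eqref{EL1} in place of \eqref{EL} and \eqref{bdry}. For small diameter, take $q_i=\|\Delta_i\|^2$. Then \eqref{stab} follows from
\[
\|\dot\Delta_i\|\le Ce^{-\alpha t}\|\Delta_i\|+|\kappa|\,\|\hat y_i-y_i\|+\|\hat u_i-u_i\| .
\]
Since $P_{x_i}\frac{\dd}{\dd t}(\psi_ix_i)=\psi_i\dot x_i$, the expansion of the cost is the same as before. The symmetry argument for non-uniqueness is unchanged.
\end{proof}

\section{Comparison with the control-free dynamics}\label{sec:3}
We now quantify the acceleration seen in \cite{HP}, whose simulations use $T=4$, $\lambda=0.1$, $\kappa=0.5$ and $m=\gamma=1$. Let $\tau_\varepsilon$ be the first time at which the diameter is at most $\varepsilon$.

\subsection{First order model with control}
Linearizing the control-free model at a consensus state gives $\dot y_i=-\kappa y_i$. The optimal rate $\tilde\mu$ exceeds $\kappa$ for every $\lambda>0$. For the parameters above it is $\sqrt{41}/2\approx3.20$, against $0.5$. If $T=\infty$ and $0<\varepsilon\le\tilde\cD(0)$, Theorem \ref{thm:first} gives
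\[
\Big|\tau_\varepsilon-\frac1{\tilde\mu}\log\frac{\tilde\cD(0)}\varepsilon\Big|\le C(\kappa,\lambda)
\]
for every datum and every $N$.

Without control, $\tau_1$ is unbounded in $N$ even for typical data. Let the $x_i^0$ be independent and uniform on $\bbs$, so that $\mathbb E\|\bar x(0)\|^2=1/N$. With $\mathbf u=0$ we have $\|\bar x(t)\|\le e^{|\kappa|t}\|\bar x(0)\|$. Also $1-\|\bar x\|^2\le\tilde\cD^2/2$. Markov's inequality gives $\mathbb P(\tau_1\le t)\le2e^{2|\kappa|t}/N$. So with high probability $\tau_1$ is at least of order $\log N$.

\subsection{Second order model with control}
The control-free linearization $\ddot y_i+a\dot y_i+by_i=0$ has rate $\mu_0=\frac12\operatorname{Re}(a-\sqrt{a^2-4b})$. Since $B>b$, we have $A>a$ and $A^2-4B<a^2-4b$. Hence $\mu_->\mu_0$ for all parameters. By \eqref{feedback}, on the infinite horizon the optimal control acts at large times as an extra attraction of strength $B-b$ together with a velocity alignment of strength $A-a$.

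For the parameters above, the left side of \eqref{small} is at least $4(e^4-1)$, so that condition fails. Theorems \ref{thm:exist} and \ref{thm:main} apply, and they give $\cD(t)\asymp e^{-\mu t}\cD(0)$ with $\mu=41^{1/4}/2\approx1.27$, against $\mu_0=0.5$.

Finally, let the particles start at rest from independent uniform positions. With $\mathbf u=0$, \eqref{speed} gives $\|\bar v(t)\|\le|b|\int_0^t\|\bar x\|\,\dd s$, so $\|\bar x(t)\|\le\cosh(\sqrt{|b|}\,t)\|\bar x(0)\|$. As before, $\mathbb P(\tau_1\le t)\le2e^{2\sqrt{|b|}\,t}/N$. Under any optimal control with $T=\infty$, \eqref{main} bounds $\tau_1$ by a constant that depends only on $(a,b,\lambda)$.

\end{document}
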